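# Predicting Interventions from Ancestral Graphs and Surrogate Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract**

When an intervention cannot be tried out, its effect may still be predictable from passive observations together with experiments on other, or fewer, variables. Complete methods exist for this task when the causal diagram is known. Complete methods also exist when only a partial ancestral graph (PAG) is known and there are no experiments. We solve the combined problem, for every PAG and every family of experiments that is closed under subsets. The main result is that an effect is identifiable from the PAG exactly when it is identifiable in each compatible diagram separately, even if different diagrams need different experiments. We give a graphical criterion, and one formula that is correct for all the diagrams. The formula exploits disjunctive information, to the effect that certain edges cannot be confounded together, and we characterize this information exactly. It follows that every PAG-based *do*-calculus is incomplete once experiments are available. It also follows that deciding identifiability is coNP-complete, although it takes polynomial time if the size of the experiments or the number of maximal experiments is bounded.

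**Keywords:** ancestral graphs, do-calculus, identification, latent variables, surrogate experiments

## 1. Introduction

The intervention we care about is often not one we can perform. A laboratory may be able to perturb genes one at a time, and want to know what perturbing ten of them together would do. If the causal diagram is known, there is a complete method for deciding whether the feasible experiments settle such a question (Bareinboim and Pearl, 2012; Lee et al., 2019; Kivva et al., 2022).

Usually the diagram is not known. What the conditional independence relations supply is an equivalence class of diagrams, represented by a PAG. Zhang (2008a) developed a *do*-calculus for PAGs. Jaber et al. (2019, 2022) obtained a complete identification algorithm for observational data, and a calculus whose rules apply exactly when Pearl's rules apply in every diagram of the class. Chen and Mooij (2026) extended these results to selection bias and input nodes, and counterfactual queries have recently been treated as well (arXiv:2612.36892).

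One might expect that experiments could be handled by feeding them to such a calculus. A small example shows otherwise. Take the DAG with edges
$$B\to A_i\to C\qquad(i=1,\dots,m;\ m\ge2),$$
and suppose that only its PAG is known. We call this PAG the *star*. Any one of the $A_i$ may share a latent cause with $C$, so no action on an $A_i$ can be exchanged for an observation. Nevertheless the joint effect of all $m$ variables is determined by experiments on single variables:
$$P(c\mid do(a_1,\dots,a_m))=\sum_{i=1}^m P(c\mid do(a_i),a_{-i})-(m-1)\,P(c\mid a_1,\dots,a_m).\tag{1}$$
Here $a_{-i}$ lists the values other than $a_i$. No additivity is assumed. The reason for (1) is that *at most one* $A_i$ can be confounded with $C$. Its term in the sum is the right answer, and each of the other terms equals the observational conditional probability. We need not know which term is which.

Zhang (2008a, Figure 8) noticed that an ancestral graph carries disjunctive information of this kind, and that a single manipulated graph cannot express it. The information turned out to be unnecessary for identification from observational data. With experiments it is indispensable.

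The paper makes three contributions. First, we describe exactly which combinations of confounding a PAG permits (Section 4). Second, for families of experiments closed under subsets, we prove that identifiability in each diagram implies identifiability from the PAG, and we give a complete criterion and a formula (Section 5). This is our main result. Third, we show that these formulas are beyond the reach of PAG-based *do*-calculi, we determine the complexity of the problem, and we show that closure under subsets cannot be dropped (Section 6).

Several other lines of work are related. Kocaoglu et al. (2019) and Jaber et al. (2020) use experiments to narrow the equivalence class, assuming that the experimental distributions are faithful. We make no such assumption, and our criterion can be checked before the experiments are run. Saengkyongam and Silva (2020) recover joint effects from single interventions under additive Gaussian noise. Bravo-Hermsdorff et al. (2023) combine experimental regimes by products and ratios, given a known factorization across regimes; our formula (4) has that form. Kivva et al. (2026) found a different failure of the *do*-calculus, for a known diagram and a more general kind of input. For the inputs considered here, Pearl's calculus is complete when the diagram is known.

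## 2. Causal Diagrams and Experiments

The letters $A,B,C$ denote single variables. Other capital letters usually denote subsets of the finite set $V$ of observed variables.

A *diagram* $\mathcal G$ over $V$ has directed edges, which form no cycle, and bi-directed edges. Vertices joined by a bi-directed edge are *spouses*. If both $A\to B$ and $A\leftrightarrow B$ are present, we speak of a *bow* from $A$ to $B$ and write $A\Rightarrow B$. Every vertex is its own ancestor. A parent, spouse or ancestor of a set is a parent, spouse or ancestor of one of its members.

We write $\mathcal G_W$ for the subgraph induced on $W$, and $\mathcal G-Z$ for $\mathcal G_{V\setminus Z}$. A set is *ancestral* if it contains its parents. It is *c-connected* if the bi-directed edges among its members connect it. The maximal c-connected sets are the *districts*.

In a *model* of $\mathcal G$, each observed variable has a finite domain and is a function of its parents and of some latent variables. The latent variables are mutually independent, and only spouses may share one. The observational distribution $P$ is assumed strictly positive. A model of a subgraph of $\mathcal G$ is also a model of $\mathcal G$.

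Our equations are identities between functions of an assignment $v$ to $V$. We write $P_Z$ for the distribution that results from setting $Z$ to its values in $v$. Let $E_W$ be the event, determined by the latent variables, that each member of $W$ would take its value in $v$ if its parents were set to theirs. Then
$$P_Z(V\setminus Z)=\Pr(E_{V\setminus Z}).$$
Every $E_W$ has positive probability. If $W$ and $W'$ are disjoint and no bi-directed edge joins them, then $E_W$ and $E_{W'}$ are independent. The numbers $\Pr(E_W)$ are the c-factors of Tian and Pearl (2002).

Throughout, $X$ and $Y$ are disjoint, and the effect of interest is $P_X(Y)$.

**Definition 1 (Identifiability)** *Let $\mathcal Z$ be a family of subsets of $V$. The effect $P_X(Y)$ is* identifiable *from a set of diagrams and $\mathcal Z$ if any two models of diagrams in the set that agree on $P_Z(V\setminus Z)$ for all $Z\in\mathcal Z$ also agree on $P_X(Y)$. A* design *is a nonempty family closed under subsets.*

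The two models may belong to different diagrams. Examples of designs are all subsets of a set of controllable variables, all sets of at most $k$ variables, and unions of such families. The design $\{\emptyset\}$ is passive observation.

A *hedge* for a c-connected set $S$ is a c-connected set $F\supsetneq S$ whose members are all ancestors of $S$ in $\mathcal G_F$ (cf. Shpitser and Pearl, 2006). We say that $Z$ *clears* $S$ in $\mathcal G$ if $Z\cap S=\emptyset$ and $\mathcal G-Z$ has no hedge for $S$. This can be tested in polynomial time, by alternately restricting to the ancestors of $S$ and to the district containing $S$. Let $D_{\mathcal G}$ be the set of ancestors of $Y$ in $\mathcal G-X$.

**Proposition 2 (Lee et al., 2019; Kivva et al., 2022)** *$P_X(Y)$ is identifiable from the single diagram $\mathcal G$ and $\mathcal Z$ if and only if every district of $\mathcal G_{D_{\mathcal G}}$ is cleared in $\mathcal G$ by some member of $\mathcal Z$.*

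We use only the necessity of this condition, which Kivva et al. proved for positive models.

## 3. Ancestral Graphical Models

A *collider path* is a path on which both edges at each interior vertex point into that vertex. Two vertices are joined by a collider path exactly when both lie in a set consisting of one district and its parents.

The m-separation relations of a diagram can be read off as follows (Richardson, 2003). Restrict the diagram to the ancestors of the three sets concerned, join every two vertices that have a collider path between them, and apply undirected separation. In particular, if $W$ is ancestral, two of its vertices are joined by a collider path in $\mathcal G_W$ exactly when the rest of $W$ does not m-separate them. Diagrams with the same m-separations are *Markov equivalent*.

An *inducing path* is a collider path whose vertices are all ancestors of its endpoints. Two vertices are joined by one exactly when no set m-separates them. A *maximal ancestral graph* (MAG) is a diagram in which no vertex is an ancestor of its own spouse, and in which inducing paths join only adjacent vertices. Each diagram is Markov equivalent to a MAG with the same ancestor relations, and this MAG contains all its directed edges (Richardson and Spirtes, 2002).

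The PAG $\mathcal P$ of a Markov equivalence class of MAGs shows the edge marks common to the class, and has circles elsewhere. We write $[\mathcal P]$ for the set of all diagrams Markov equivalent to these MAGs. Identifiability from $\mathcal P$ means identifiability from $[\mathcal P]$. We assume that there is no selection bias.

**Definition 3 (Bucket, core, orientation)** *The* buckets *of $\mathcal P$ are the connected components formed by its $\circ\!\!-\!\!\circ$ edges. The* core *$\mathcal K$ results from deleting these edges and turning each $\circ\!\!\to$ into $\to$. An orientation of an undirected graph is* perfect *if it is acyclic and the parents of each vertex are pairwise adjacent. An* orientation of $\mathcal P$ *consists of $\mathcal K$ and a perfect orientation of each bucket.*

**Proposition 4 (Zhang and Spirtes, 2005; Zhang, 2006, 2008b)**

1. *Each bucket is chordal and contains only $\circ\!\!-\!\!\circ$ edges. Its members have the same parents and the same spouses in $\mathcal K$.*
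2. *Every orientation of $\mathcal P$ is a MAG in $[\mathcal P]$.*
3. *For every MAG in $[\mathcal P]$, some orientation of $\mathcal P$ contains all its directed edges.*

Clauses 1 and 2 come from Zhang (2006, Section 3.3; 2008b, Lemma A.1 and Theorem 2). Clause 3 is the existence of a *loyal equivalent graph* (Zhang and Spirtes, 2005). By clause 1, the buckets can be ordered so that all directed edges of $\mathcal K$ point forward.

We also need three standard facts about chordal graphs (Golumbic, 1980).

- A nonempty chordal graph has a *simplicial* vertex, that is, one whose neighbors form a clique.
- Any ordered clique can be placed first in a topological order of a perfect orientation.
- If a clique is disjoint from a connected set $S$, and each of its members has a neighbor in $S$, then its members have a common neighbor in $S$. This follows from the Helly property in a representation by subtrees.

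Note also that in a perfect orientation, a chordless path whose first edge points forward is directed.

**Definition 5 (Visibility; Zhang, 2008a)** *An edge $A\to B$ of a MAG $\mathcal H$ is* visible *if there is a collider path into $A$ that starts at a vertex not adjacent to $B$ and whose interior vertices, if any, are parents of $B$. Otherwise it is* invisible. *We write $\mathrm{Inv}_{\mathcal H}(B)$ for the set of vertices with an invisible edge into $B$, and $\mathrm{Inv}_{\mathcal H}(S)$ for the union of these sets over $B\in S$.*

Call a set $U$ of parents of $B$ in $\mathcal H$ *$B$-closed* if every parent of $U$ is a parent of $B$, and every spouse of $U$ lies in $U$ or is a spouse of $B$.

**Lemma 6** *$\mathrm{Inv}_{\mathcal H}(B)$ is the largest $B$-closed set.*

**Lemma 7** *Let $A$ lie outside a bucket $\beta$, and suppose that $A$ has an invisible edge into $\beta$ in some orientation. Then for every orientation $\mathcal H$ and every $B\in\beta$, we have $A\in\mathrm{Inv}_{\mathcal H}(B)$ if and only if each parent of $A$ within its own bucket is a parent of $\beta$ in $\mathcal K$.*

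**Proof** Both lemmas are proved in Appendix A. ∎

Thus the visibility of an edge between two buckets depends only on the orientation of the bucket at its tail.

## 4. Simultaneous Confounding

Zhang (2008a, Lemmas 9 and 10) showed that a single directed edge of a MAG can be confounded exactly when it is invisible. We need to know which edges can be confounded at the same time. Two local rules give the answer.

**Definition 8 (Admissible diagram)** *Let $\mathcal H$ be an orientation of $\mathcal P$. A diagram is* admissible over $\mathcal H$ *if it results from turning some directed edges of $\mathcal H$ into bows, and for each bow $A\Rightarrow B$:*

*(a1) if $C\to A$, then $C\to B$;*

*(a2) if $C\leftrightarrow A$ and $C\ne B$, then $C\leftrightarrow B$.*

The bi-directed edges in (a2) may themselves belong to bows. The rules resemble the conditions for changing one edge mark in a MAG (Zhang and Spirtes, 2005). The completion used in the next proof is close to the inducing path graph of Spirtes et al. (1993).

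**Theorem 9** *Every admissible diagram belongs to $[\mathcal P]$. Every diagram in $[\mathcal P]$ is a subgraph of an admissible diagram.*

**Proof** Let $\mathcal G$ be admissible over $\mathcal H$. The two graphs have the same ancestral sets. Take two vertices joined by a collider path in $\mathcal G_W$. Among the shortest such paths, choose one with the fewest edges outside $\mathcal H$. Suppose it uses the bi-directed edge of a bow $A\Rightarrow B$. If $A$ is an endpoint, we can use $A\to B$ instead. If $A$ is interior, (a1) or (a2) lets us bypass it. Either case contradicts the choice of path. So $\mathcal G_W$ and $\mathcal H_W$ have collider paths between the same pairs, and $\mathcal G\in[\mathcal P]$.

Conversely, let $\mathcal G\in[\mathcal P]$. By Proposition 4, some orientation $\mathcal H$ contains its directed edges. Let $\mathcal G^+$ have the directed edges of $\mathcal H$. Give it the edge $A\leftrightarrow B$ whenever $\mathcal G$ has a bi-directed path from $A$ to $B$ among the $\mathcal H$-ancestors of $\{A,B\}$. Clearly $\mathcal G\subseteq\mathcal G^+$.

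The endpoints of each edge of $\mathcal H$ are joined by an inducing path in $\mathcal G$. If the edge is into $B$, so is the path, since otherwise $B$ would be an ancestor of the other endpoint. Hence $\mathcal H\subseteq\mathcal G^+$.

Now let $W$ be ancestral in $\mathcal H$, and so also in $\mathcal G$. The graphs $\mathcal G^+_W$ and $\mathcal G_W$ have the same districts. If $A\to B$ in $\mathcal H_W$, the inducing path just described shows that, in $\mathcal G_W$, $A$ is a member or a parent of the district of $B$. So $\mathcal G^+_W$ and $\mathcal G_W$ have collider paths between the same pairs. So do $\mathcal G_W$ and $\mathcal H_W$, by Markov equivalence. Therefore $\mathcal G^+$ is Markov equivalent to $\mathcal H$.

In particular, vertices adjacent in $\mathcal G^+$ are adjacent in $\mathcal H$, so the additional edges form bows. Let $A\Rightarrow B$. If $C\to A$, then $C\to A\leftrightarrow B$ is an inducing path. So $C$ and $B$ are adjacent in $\mathcal H$, and the edge must be $C\to B$. If $C\leftrightarrow A$ with $C\neq B$, concatenating the two defining paths gives $C\leftrightarrow B$, because $A$ is an ancestor of $B$. Thus $\mathcal G^+$ is admissible. ∎

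So the models compatible with $\mathcal P$ are exactly the models of admissible diagrams. In such a diagram,
$$\{A:A\Rightarrow B\}\ \text{ is $B$-closed in }\mathcal H.\tag{2}$$
Indeed, (a1) takes care of parents. By (a2), an $\mathcal H$-spouse $C$ of $A$ is an $\mathcal H$-spouse of $B$ or forms a bow with $B$. That bow cannot be $B\Rightarrow C$, because $A$ is not an ancestor of $C$.

In the star, the buckets are $\{B,A_1,\dots,A_m\}$ and $\{C\}$. The edge $A_i\to C$ is invisible exactly when $A_i\to B$, which a perfect orientation allows for at most one $i$. This is the disjunction behind (1).

The next lemma supplies the diagrams that are worst for a given target. It extends Zhang's Lemma 10 from one edge to all the relevant tails at once.

**Lemma 10** *For every orientation $\mathcal H$ and every set $S$, there is a diagram admissible over $\mathcal H$ in which each member of $\mathrm{Inv}_{\mathcal H}(S)$ has a bow into $S$.*

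**Proof** See Appendix A. ∎

## 5. Identification Given a PAG

Our criterion asks for experiments that remove the hedges of an orientation and also cover the relevant invisible edges out of $X$.

**Definition 11 (Adequate design)** *A design $\mathcal Z$ is* adequate *for $P_X(Y)$ if, for every orientation $\mathcal H$ and every district $\Delta$ of $\mathcal H_{D_{\mathcal H}}$, some $Z\in\mathcal Z$ clears $\Delta$ in $\mathcal H$ and contains $X\cap\mathrm{Inv}_{\mathcal H}(\Delta)$.*

The experiment may change with $\mathcal H$. The difficulty is to assemble one formula that does not refer to the true orientation. We first divide the problem into parts that depend only on the PAG.

For a set $S$, let $\bar S$ be the union of the buckets that meet it, and put
$$\mathrm{Ext}_{\mathcal H}(S)=\big(X\cap\mathrm{Inv}_{\mathcal H}(S)\big)\setminus\bar S .$$
By Lemma 7, $\mathrm{Ext}_{\mathcal H}(S)=\mathrm{Ext}_{\mathcal H}(\bar S)$, and this set does not depend on how the buckets in $\bar S$ are oriented. Write $D=D_{\mathcal K}$.

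**Definition 12 (Blocks and demands)**

1. *A* compound block *is a district $S$ of $\mathcal K_D$ with at least two vertices. Let $N_{\mathcal H}(S)$ consist of those $A\in X\cap\bar S$ from which a directed path of $\mathcal H$ leads to $S$, stays in the bucket of $A$, and meets $X$ only in $A$. A* demand *of $S$ is a subset of $\mathrm{Ext}_{\mathcal H}(S)\cup N_{\mathcal H}(S)$ for some $\mathcal H$. It is* met *if it is contained in a member of $\mathcal Z$ that clears $S$ in $\mathcal K$.*
2. *Let $\beta$ be a bucket that meets no compound block. A* simple block *is a connected component $S$ of $\beta\setminus X$ that meets $D$. A* demand *of $S$ is a subset of $\mathrm{Ext}_{\mathcal H}(S)\cup N$ for some $\mathcal H$ and some possibly empty clique $N\subseteq X\cap\beta$ of neighbors of $S$. It is* met *if it belongs to $\mathcal Z$.*

Let $S$ be compound. By Proposition 4, every member of $\bar S$ has a spouse in $S$. Hence $\bar S\cap D=S$, and every set between $S$ and $\bar S$ is c-connected. Moreover, a parent or spouse of $\bar S$ in $\mathcal K$ is respectively a parent or spouse of $S$.

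**Lemma 13** *If $\mathcal Z$ is adequate, then every demand of every block is met.*

**Proof** See Appendix A. ∎

Now fix a model of a diagram $\mathcal G$ that is admissible over $\mathcal H$. The usual operations on c-factors give wrong answers if they ignore the bows. However, we can say exactly what they do give. For $W\subseteq V\setminus Z$, put
$$U_Z(W)=\{A\notin W\cup Z: A\Rightarrow B\text{ for some }B\in W\},\qquad \Phi_Z(W)=\Pr\big(E_W\mid E_{U_Z(W)}\big).$$
By (a1), $\Phi_Z(W)$ depends only on the values of $W$ and its parents. Call $W$ *detached* (relative to $Z$) if every bi-directed edge of $\mathcal G$ between $U_Z(W)$ and $W$ belongs to a bow into $W$. The set $V\setminus Z$ is detached, and $\Phi_Z(V\setminus Z)=P_Z(V\setminus Z)$.

**Lemma 14** *Let $W$ be detached.*

1. *If $W'$ is ancestral in $\mathcal H_W$, then $W'$ is detached and $\Phi_Z(W')=\sum_{W\setminus W'}\Phi_Z(W)$.*
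2. *The districts $\Delta$ of $\mathcal H_W$ are detached, and $\Phi_Z(W)=\prod_\Delta\Phi_Z(\Delta)$.*

**Proof** See Appendix A. ∎

Two cancellation lemmas remove the dependence on the unknown diagram. The first is ordinary Möbius inversion, and it deals with unknown bows. For a nonempty family $\mathcal F$ of subsets of a set $\Omega$, closed under subsets, put
$$\mu_{\mathcal F}(T)=\sum_{T'\in\mathcal F,\ T'\supseteq T}(-1)^{|T'\setminus T|}.$$

**Lemma 15** *Suppose that $f(T)$, for $T\subseteq\Omega$, is a sum of terms each of which depends only on the intersection of $T$ with one member of $\mathcal F$. Then $f(\Omega)=\sum_{T\in\mathcal F}\mu_{\mathcal F}(T)f(T)$.*

The second lemma deals with the unknown orientation of a bucket. Let $L$ and $M$ be possibly overlapping sets of vertices in a chordal graph. Say that $A\in T$ is *effective in $T$* under a perfect orientation if some directed path, possibly of length zero, leads from $A$ to $M$ and avoids $T\setminus\{A\}$. Let $L_\tau$ be the set of vertices effective in $L$ under $\tau$.

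**Lemma 16** *There are integers $c_\tau$, indexed by perfect orientations and depending only on the graph, $L$ and $M$, with the following property. Let $\sigma$ be any perfect orientation. Let $f$ be a real function on the sets $T$ with $L\cap M\subseteq T\subseteq L$, such that $f(T)=f(T\setminus\{A\})$ whenever $A\in T$ is not effective in $T$ under $\sigma$. Then*
$$f(L)=\sum_\tau c_\tau f(L_\tau).$$

**Proof** Both lemmas are proved in Appendix A, which also gives a recursion for the $c_\tau$. ∎

To each block we attach a factor:
$$g_S=\prod_{B\in S}\Phi_X(\{B\})\quad(S\text{ simple}),\qquad g_S=\sum_{\bar S\setminus(S\cup X)}\Phi_X(\bar S\setminus X)\quad(S\text{ compound}).$$
Call a quantity *computable* if it equals an expression in the distributions $P_Z$, $Z\in\mathcal Z$, and the expression is the same for all admissible diagrams.

Consider first a simple block $S$ in a bucket $\beta$. Let $\Pi$ be the set of parents of $\beta$ in $\mathcal K$. Let $\Omega$ consist of $X\cap\Pi$ and the neighbors of $S$ in $X\cap\beta$. For $T\subseteq\Omega$, put $\Psi(T)=P_T(\beta\setminus T\mid\Pi\setminus T)$.

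**Lemma 17** *We have*
$$\Psi(T)=\prod_{B\in\beta\setminus T}\Phi_T(\{B\}).\tag{3}$$
*If the demands of $S$ are met, then $g_S$ is computable. With $\mathcal F=\{T\in\mathcal Z:T\subseteq\Omega\}$,*
$$g_S=\sum_{\beta\setminus(S\cup\Omega)}\ \prod_{T\in\mathcal F}\Psi(T)^{\mu_{\mathcal F}(T)}.\tag{4}$$

**Proof** See Appendix A. ∎

For a compound block $S$, we use three sets.

- $R$ consists of the vertices outside $S$ that are both a parent and a spouse of $S$ in $\mathcal K$.
- $I$ consists of the vertices outside $\bar S$ with an invisible edge into $S$ in some orientation.
- $J=\bar S\cup I\cup R$.

Since $S$ is a district of $\mathcal K_D$, we have $R\subseteq X$. Every set that clears $S$ in $\mathcal K$ contains $R$. For $R\subseteq T\subseteq X\cap J$, put
$$h(T)=\sum_{\bar S\setminus(S\cup T)}\Phi_T(\bar S\setminus T).$$

**Lemma 18** *If $T$ is contained in a member of $\mathcal Z$ that clears $S$ in $\mathcal K$, then $h(T)$ is computable.*

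Let $\mathcal F$ now be the family of all subsets of the sets $\mathrm{Ext}_{\mathcal H'}(S)\setminus R$, as $\mathcal H'$ ranges over the orientations. Apply Lemma 16 to each bucket $\beta\subseteq\bar S$, with $L=X\cap\beta$ and $M=(S\cup R)\cap\beta$. For a perfect orientation $\tau$ of all these buckets, let $c_\tau$ be the product of their coefficients. We write $N_\tau(S)$ for the set in Definition 12, which depends only on $\tau$.

**Lemma 19** *For a compound block,*
$$g_S=\sum_\tau\sum_{T\in\mathcal F}c_\tau\,\mu_{\mathcal F}(T)\;h\big(R\cup T\cup N_\tau(S)\big).\tag{5}$$
*If the demands of $S$ are met, every term is computable.*

**Proof** Both lemmas are proved in Appendix A. ∎

We can now prove the main result.

**Theorem 20** *For every PAG $\mathcal P$, every design $\mathcal Z$ and all disjoint $X,Y$, the following are equivalent.*

1. *$P_X(Y)$ is identifiable from $\mathcal P$ and $\mathcal Z$.*
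2. *For each $\mathcal G\in[\mathcal P]$, $P_X(Y)$ is identifiable from $\mathcal G$ and $\mathcal Z$.*
3. *$\mathcal Z$ is adequate for $P_X(Y)$.*
4. *Every demand of every block is met.*

*When these hold,*
$$P_X(Y)=\sum\ \prod_S g_S,\tag{6}$$
*where the product is over the blocks, the sum is over their variables outside $Y$, and the factors are given by (4) and (5).*

**Proof** Clause 1 trivially implies clause 2, and clause 3 implies clause 4 by Lemma 13.

Assume clause 2. Take an orientation $\mathcal H$ and a district $\Delta$ of $\mathcal H_{D_{\mathcal H}}$. Let $\mathcal G$ be the diagram that Lemma 10 gives for $\mathcal H$ and $\Delta$. It lies in $[\mathcal P]$ by Theorem 9, and $D_{\mathcal G}=D_{\mathcal H}$. Let $\Delta^+$ be the district of $\mathcal G_{D_{\mathcal G}}$ containing $\Delta$. By Proposition 2, some $Z\in\mathcal Z$ clears $\Delta^+$ in $\mathcal G$.

For each $A\in X\cap\mathrm{Inv}_{\mathcal H}(\Delta)$, the set $\Delta^+\cup\{A\}$ is a hedge for $\Delta^+$, so $A\in Z$. Suppose that $F$ is a hedge for $\Delta$ in $\mathcal H-Z$. Then $F\not\subseteq D_{\mathcal H}$, because $\Delta$ is a district there. So $F\cup\Delta^+$ is a hedge for $\Delta^+$ in $\mathcal G-Z$, a contradiction. Hence clause 3 holds.

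Assume clause 4. By Theorem 9, it suffices to consider a model of a diagram admissible over some $\mathcal H$. Let $W$ be the union of the simple blocks and of the sets $\bar S\setminus X$ for compound $S$. It contains $D$, and hence $Y$.

Each bucket that meets $W$ meets $D$. So every parent of $W$ in $\mathcal K$ lies in $D\cup X$, and $W$ is ancestral in $\mathcal H-X$. For the same reason, the districts of $\mathcal H_W$ are the sets $\bar S\setminus X$ for compound $S$ and the single vertices of the simple blocks. Lemma 14 gives
$$P_X(W)=\prod_{S\text{ simple}}g_S\prod_{S\text{ compound}}\Phi_X(\bar S\setminus X).$$
For compound $S$, a variable in $\bar S\setminus(S\cup X)$ is not in $D$. It is therefore not a parent of $W$ in $\mathcal K$, and it occurs only in the factor of $S$. Summing out these variables, and then the remaining ones outside $Y$, gives (6). Each $g_S$ is computable by Lemmas 17 and 19, so clause 1 holds. ∎

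The theorem is unchanged if only faithful models are allowed. If clause 2 fails, two models of one diagram witness the failure. Replace each variable by a pair, and generate the second coordinates independently from one fixed faithful model of that diagram (Meek, 1995). The resulting models are faithful, agree on the experiments, and disagree on the effect.

For an illustration, take the star with $X=\{A_1,\dots,A_m\}$ and $Y=\{C\}$. The only block is $\{C\}$, and its demands are the subsets of $X$ with at most one element. So a design identifies the joint effect exactly when it contains each $\{A_i\}$. By (3), $\Psi(T)$ depends on the membership in $T$ of at most one $A_i$. Lemma 15 applied to $\Psi$ gives (1), and applied to $\log\Psi$ it gives (4).

More generally, if $\mathcal P$ has no bi-directed edges, its orientations have no hedges. The smallest $k$ for which the experiments on at most $k$ variables identify $P_X(Y)$ is then
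$$\max_{\mathcal H}\ \max_{B\in D_{\mathcal H}}\ |X\cap\mathrm{Inv}_{\mathcal H}(B)|.$$
For $\mathcal Z=\{\emptyset\}$ and any PAG, Theorem 20 characterizes the effects identified by the algorithm of Jaber et al. (2019).

## 6. Do-Calculus and Complexity

The calculi of Zhang (2008a) and Jaber et al. (2022) license an instance of one of Pearl's rules only if its graphical condition holds throughout $[\mathcal P]$. Call such an instance *unanimous*. No calculus of unanimous instances can derive (1).

**Theorem 21** *In the star, let $X=\{A_1,\dots,A_m\}$. The effect $P_X(C)$ is identifiable from experiments on single variables. But the unanimous instances of Pearl's rules and the laws of probability do not determine it, even from all $P_Z$ with $Z\not\supseteq X$.*

**Proof** Identifiability was shown above. Take two models of the DAG $B\to A_i\to C$ that differ only in the conditional distribution of $C$. Form a hybrid family by taking $P_Z$ from the second model if $Z\supseteq X$, and from the first otherwise. The hybrid agrees with the first model on the given data and disagrees with it on $P_X(C)$. We show that it satisfies every unanimous instance.

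This is clear when both sides of the instance come from the same model. Otherwise the instance belongs to rule 2 or rule 3. It compares interventions on $Z$ and on $Z\cup T$, where $X\subseteq Z\cup T$ and some $A_i\in T$. Its outcome variables and remaining conditioning variables lie in $\{B,C\}$.

No such instance of rule 2 is unanimous. If $B$ is an outcome, the edge $B\to A_i$ violates the condition. If $C$ is an outcome, the condition fails in a diagram with $A_i\leftrightarrow C$.

Consider rule 3. If $C$ is an outcome, the edge $A_i\to C$ violates the condition. If $C$ is conditioned on, then $B$ is the outcome and $A_i$ is an ancestor of the conditioning set. The edge $B\to A_i$ is then retained, and it violates the condition. What remains is an equation between marginal distributions of $B$, on which the two models agree. ∎

Identifiability is decidable in polynomial time for a known diagram with experiments, and for a PAG without them. The combined problem is harder. We take a design to be given by the list of its maximal members.

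**Theorem 22** *Deciding identifiability from a PAG and a design is coNP-complete, even if the PAG has no bi-directed edges and $|Y|=1$. The problem is decidable in polynomial time if the size of the experiments, or the number of maximal experiments, is bounded by a constant.*

**Proof** An orientation $\mathcal H$ and a district $\Delta$ certify that a design is not adequate. To check the certificate, test $Z\setminus\Delta$ for each maximal $Z$. So the problem is in coNP.

For hardness, take a formula in disjunctive normal form with literals $A_i,\bar A_i$. Let $\mathcal P$ be the PAG of the DAG with edges $B_i\to A_i\to C$ and $B_i\to\bar A_i\to C$. Its buckets are $\{C\}$ and the triples $\{A_i,B_i,\bar A_i\}$. Let $X$ be the set of literals and $Y=\{C\}$.

The maximal sets $\mathrm{Inv}_{\mathcal H}(C)$ are exactly the sets containing one literal from each pair, that is, the truth assignments. For each term of the formula, put into the design all sets of literals that contain no negation of a literal of that term. An assignment belongs to the design exactly when it satisfies some term. By Theorem 20, the effect is identifiable exactly when the formula is a tautology.

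For the bounded cases we test clause 4. Suppose some demand is not met. If experiments have at most $k$ members, the demand has an unmet subset of size at most $k+1$. If there are $r$ maximal experiments, it has an unmet subset of size at most $r$: choose one element missing from each relevant maximal $Z$. For a simple block every $Z$ is relevant. For a compound block $S$, $Z$ is relevant when $Z\setminus S$ clears $S$ in $\mathcal K$. It therefore suffices to recognize demands of bounded size.

The clique condition in Definition 12 is checked directly. For a proposed member $A$ of $\mathrm{Ext}_{\mathcal H}(S)$, guess the head of its invisible edge. Test the hypothesis of Lemma 7 in an orientation that puts $A$ first in its bucket. The lemma then prescribes which edges must point out of $A$.

For a proposed member $A$ of $N_{\mathcal H}(S)$, a shortest witnessing path is chordless, and a chordless path is directed as soon as its first edge is. So guess that first edge and prescribe its direction. The existence of a suitable continuation is a connectivity test in the bucket, after deleting $X$ and the other neighbors of $A$.

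There are polynomially many combinations of guesses. For each, the existence of perfect orientations with the prescribed edges is decidable in polynomial time (Dor and Tarsi, 1992). ∎

Finally, the implication from clause 2 to clause 1 in Theorem 20 is not a formality. It depends on the availability of the smaller experiments.

**Proposition 23** *There are a PAG on five variables, a family $\mathcal Z\ni\emptyset$ not closed under subsets, and an effect that is identifiable from each diagram in the class but not from the PAG.*

**Proof** Take the star with $m=2$, and add a variable $A_0$ whose only edge is into $C$. Let $X=\{A_0,A_1,A_2\}$ and
$$\mathcal Z=\{\emptyset,\{A_0,A_1\},\{A_0,A_2\}\}.$$
In an admissible diagram, all bows into $C$ come from one of the last two sets. By (3), the corresponding experiment identifies $P_X(C)$.

Now define models $i=1,2$. All variables other than $C$ copy independent fair latent coins, and $C$ has access to the coins of $A_0$ and $A_i$. This fits the admissible diagram with $A_i\to B$, $A_i\Rightarrow C$ and $A_0\Rightarrow C$. Let $s$ indicate that $A_i$ differs from its coin, and let $t$ indicate the same for $A_0$. Let $C=1$ with probability
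$$\tfrac12+\tfrac14st\ \text{ in model 1},\qquad \tfrac12+\tfrac18t(1-2s)\ \text{ in model 2}.$$
In the three experiments, both models make $C$ independent of the other variables, with $\Pr(C=1)$ equal to $\frac12,\frac9{16},\frac12$ respectively. But $P_X(C=1)$ is $\frac9{16}$ in model 1 and $\frac12$ in model 2. ∎

## 7. Conclusion

For any design closed under subsets, an effect that could be identified whichever diagram were revealed can be identified without the diagram being revealed. Theorem 20 gives the criterion and the formula. Unlike derivations in the existing calculi, the formula combines estimates that are individually wrong in some diagrams, with weights that make the errors cancel in all of them. The disjunctive information in an ancestral graph is thus a source of new identification results, and also of computational hardness.

Our formulas can have exponentially many terms, and we have not studied their statistical efficiency. We have also not treated conditional effects or selection bias. For families not closed under subsets, Proposition 23 shows that a further condition is needed to reconcile the answers of different diagrams. Finding that condition remains open.

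## Appendix A. Proofs of the Lemmas

**Proof of Lemma 6** Let $U$ be $B$-closed and $A\in U$. Consider a collider path into $A$ whose interior vertices are parents of $B$. Working back from $A$, each interior vertex lies in $U$, since it is not a spouse of $B$. The first vertex is therefore adjacent to $B$. So $A\to B$ is invisible.

Conversely, let $A\to B$ be invisible, and let $C$ be a parent or spouse of $A$. Then $C$ is adjacent to $B$. Because $\mathcal H$ is a MAG, $C\to A$ forces $C\to B$, and $C\leftrightarrow A$ forces $C\leftrightarrow B$ or $C\to B$. In the last case $C\to B$ is invisible. For a path making it visible could be extended to $A$, or cut short at $A$, to make $A\to B$ visible. So $\mathrm{Inv}_{\mathcal H}(B)$ is $B$-closed. ∎

**Proof of Lemma 7** Necessity follows from Lemma 6. For sufficiency, take $\mathcal H'$ and $B'\in\beta$ with $A\in\mathrm{Inv}_{\mathcal H'}(B')$. Let $U$ be the maximal c-connected subset of $\mathrm{Inv}_{\mathcal H'}(B')$ containing $A$. It is $B'$-closed.

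A spouse of $\beta$ is a spouse of $B'$, and so is not in $U$. Hence $U$ avoids $\beta$. Its members lie in earlier buckets, and so do their parents. It follows that, in $\mathcal K$, all members and parents of $U$ are parents of $\beta$, and all spouses of $U$ lie in $U$ or are spouses of $\beta$. To show that $U$ is $B$-closed in $\mathcal H$, it remains to check parents within buckets.

If $U=\{A\}$, this is the stated condition. Otherwise each $C\in U$ has a spouse in $U$. Any vertex in the bucket of $C$ shares this spouse and, like $C$, is not a spouse of $\beta$. So it lies in $U$. Thus $U$ is a union of buckets, and there is nothing left to check. ∎

**Proof of Lemma 10** Consider the pairs $(U,B)$ in which $B\in S$ and $U$ is a maximal c-connected subset of $\mathrm{Inv}_{\mathcal H}(B)$. Each such $U$ is $B$-closed. For each $U$ that is inclusion-maximal among all these sets, select the pair whose $B$ comes last in a fixed topological order. Add $A\leftrightarrow B$ for all selected $(U,B)$ and all $A\in U$. Every member of $\mathrm{Inv}_{\mathcal H}(S)$ now has a bow into $S$, and (a1) holds.

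We claim that if $(U',A)$ is selected, then $A\notin\mathrm{Inv}_{\mathcal H}(S)$. Suppose $A\in\mathrm{Inv}_{\mathcal H}(B)$ with $B\in S$. The members and parents of $U'$ are parents of $A$, and hence of $B$. The spouses of $U'$ lie in $U'$ or are spouses of $A$. So $U'\cup\mathrm{Inv}_{\mathcal H}(B)$ is $B$-closed, and $U'\subseteq\mathrm{Inv}_{\mathcal H}(B)$. By the maximality of $U'$, $(U',B)$ is one of our pairs. Since $B$ is later than $A$, this contradicts the selection.

To verify (a2), let $(U,B)$ be selected, $A\in U$, and $C\leftrightarrow A$ with $C\neq B$. If this edge is in $\mathcal H$, closedness gives $C\leftrightarrow B$. By the claim, it is not part of a bow $C\Rightarrow A$.

The remaining case is that $A\in U'$ for a selected pair $(U',C)$. The sets $U$ and $U'$ overlap, and neither contains the other. Since $U$ is c-connected, some member of $U\setminus U'$ is a spouse of $U'$, and hence of $C$. Likewise some member of $U'$ is a spouse of $B$. So $\mathcal H$ has a bi-directed path from $B$ to $C$ with interior in $U\cup U'$. This is an inducing path, so $B$ and $C$ are adjacent. Each has a parent that is a spouse of the other, which rules out both directed edges. Hence $B\leftrightarrow C$. ∎

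**Proof of Lemma 13** Let $S$ be simple, and take $\mathcal H$ and a clique $N$ as in Definition 12. Choose a common neighbor $B\in S$ of $N$. Obtain $\mathcal H'$ by reorienting this bucket so that $N$ comes first and $B$ next.

The set $N$ is $B$-closed in $\mathcal H'$. By Lemmas 6 and 7,
$$\mathrm{Ext}_{\mathcal H}(S)\cup N\subseteq X\cap\mathrm{Inv}_{\mathcal H'}(B).$$
A shortest path within $S$ from $B$ to $D$ is chordless, and its first edge, if any, points out of $B$. So it is directed, and $B\in D_{\mathcal H'}$. Adequacy and closure under subsets show that the demand is met.

Let $S$ be compound and take any $\mathcal H$. Let $\Delta$ be the district of $\mathcal H_{D_{\mathcal H}}$ containing $S$, and let $Z$ be given by adequacy. Then $Z\supseteq\mathrm{Ext}_{\mathcal H}(S)$. For $A\in N_{\mathcal H}(S)$, the second vertex of a witnessing path lies in $D_{\mathcal H}\cap\bar S\subseteq\Delta$. So $A$ is both a parent and a spouse of $\Delta$, and must belong to $Z$.

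Finally, suppose $F$ is a hedge for $S$ in $\mathcal K-Z$. If $F\subseteq\Delta$, then $F$ avoids $X$ and so lies in $D$, although $S$ is a district of $\mathcal K_D$. Otherwise $F\cup\Delta$ is a hedge for $\Delta$ in $\mathcal H-Z$. Both are impossible, so $Z$ clears $S$ in $\mathcal K$. ∎

**Proof of Lemma 14** We begin with an observation. Let $W_0$ and $L$ be disjoint, and suppose that every bi-directed edge between them belongs to a bow into $W_0$. Let $L_0$ be the set of tails of these bows. No bi-directed edge joins $L\setminus L_0$ to $W_0$. By (a2), none joins it to $L_0$ either. Independence gives
$$\Pr(E_{W_0}\mid E_L)=\Pr(E_{W_0}\mid E_{L_0}).\tag{7}$$

Write $U=U_Z(W)$. For clause 1, it suffices to remove one vertex $B$ that has no child in $W$. By (a1), $B$ has no child in $U$ either. Summing over its value therefore turns $\Phi_Z(W)$ into $\Pr(E_{W\setminus\{B\}}\mid E_U)$. We have $U_Z(W\setminus\{B\})\subseteq U$, so the smaller set is detached, and (7) finishes the argument.

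For clause 2, suppose a bow leads from a district $\Delta$ of $\mathcal H_W$ to a vertex $B$ in another district. By (2), every member of $\Delta$ is a parent of $B$. So if we order the districts $\Delta_1,\Delta_2,\dots$ by their last vertices in a topological order, all bows between them point forward. Put $L_i=U\cup\Delta_1\cup\dots\cup\Delta_{i-1}$. The chain rule gives
$$\Phi_Z(W)=\prod_i\Pr(E_{\Delta_i}\mid E_{L_i}).$$
Every bi-directed edge between $L_i$ and $\Delta_i$ belongs to a bow into $\Delta_i$, and the tails of these bows form exactly $U_Z(\Delta_i)$. So $\Delta_i$ is detached, and by (7) its factor is $\Phi_Z(\Delta_i)$. ∎

**Proof of Lemma 15** Put $\hat f(T')=\sum_{T\subseteq T'}(-1)^{|T'\setminus T|}f(T)$, so that $f(\Omega)=\sum_{T'\subseteq\Omega}\hat f(T')$. If $T'\notin\mathcal F$, each term of $f$ ignores some element of $T'$, and so $\hat f(T')=0$. Collecting the remaining terms gives the formula. ∎

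**Proof of Lemma 16** We use induction on the number of vertices. For the empty graph, take the single coefficient to be 1. Note that a directed path can bypass any simplicial interior vertex.

*Case 1: some simplicial vertex $B$ is not in $L\setminus M$.* Delete $B$ and put $L'=L\setminus\{B\}$. Let $M'$ be $M\setminus\{B\}$, together with the neighbors of $B$ if $B\in M\setminus L$. For $L'\cap M'\subseteq T'\subseteq L'$, put $T=T'\cup(L\cap\{B\})$ and $f'(T')=f(T)$.

Suppose $A\in T'$ is effective in $T$ under $\sigma$. If a witnessing path passes through $B$, bypass $B$. If it ends at $B$, then $B\in M\setminus L$, and the preceding vertex is in $M'$. So $A$ is effective in $T'$ in the smaller graph. Hence $f'$ satisfies the hypothesis there, and induction gives
$$f(L)=\sum_{\tau'}c_{\tau'}\,f\big(L'_{\tau'}\cup(L\cap\{B\})\big).$$
Extend $\tau'$ to a perfect orientation $\tau$ by putting $B$ last. The argument of $f$ is then exactly $L_\tau$.

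*Case 2: the set $\Sigma$ of simplicial vertices is contained in $L\setminus M$.* The orientation $\sigma$ has a sink, which lies in $\Sigma$ and is never effective. Therefore
$$f(L)=\sum_{\emptyset\ne U\subseteq\Sigma}(-1)^{|U|+1}f(L\setminus U).$$
This equation does not mention $\sigma$. For each $U$, apply induction to the graph without $U$, the sets $L\setminus U$ and $M$, and the restriction of $f$. The hypothesis is preserved because paths can bypass $U$.

Extend each resulting orientation $\tau'$ to a perfect orientation $\tau$ by putting $U$ last. No member of $U$ then reaches $M$, so $(L\setminus U)_{\tau'}=L_\tau$. Substitution gives the required coefficients. ∎

**Proof of Lemma 17** Let $W$ be the set of $\mathcal H$-ancestors of $\beta$, with $T$ removed. Both $W$ and $W\setminus\beta$ are ancestral in $\mathcal H-T$. No spouse of $\beta$ lies in $W$, since it would be an ancestor of one of its own spouses. By Lemma 14,
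$$P_T(W)\big/P_T(W\setminus\beta)=\prod_{B\in\beta\setminus T}\Phi_T(\{B\}).$$
The right side depends only on the values of $\beta\cup\Pi$. This proves (3).

Fix the assignment $v$. By (2), (3) and Lemma 6, $\log\Psi(T)$ is a sum of one term for each $B\in\beta$, and that term depends only on the intersection of $T$ with
$$\Omega\cap\big(\{B\}\cup\mathrm{Inv}_{\mathcal H}(B)\big).$$
The part of this set inside $\beta$ is a clique of neighbors of $S$. The rest lies in $\mathrm{Ext}_{\mathcal H}(S)$. So the set is a demand, and it belongs to $\mathcal F$. By Lemma 15, the product in (4) equals $\Psi(\Omega)$.

The parents of $S$ within $\beta$ lie in $S\cup\Omega$. Summing the other variables of $\beta$ out of $\Psi(\Omega)$, in reverse topological order, therefore leaves $\prod_{B\in S}\Phi_\Omega(\{B\})$. This equals $g_S$, because $\Omega$ contains every parent of $S$ in $X$. ∎

**Proof of Lemma 18** Let $Z\in\mathcal Z$ contain $T$ and clear $S$ in $\mathcal K$. Put $Z'=(Z\setminus J)\cup T$. This is a subset of $Z$, so it belongs to $\mathcal Z$.

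We first show that $Z'$ also clears $S$. Suppose $F$ is a hedge for $S$ in $\mathcal K-Z'$. It avoids $R$. It cannot be contained in $\bar S$, because some member of $F\setminus S$ is a parent of $S$ and would then be in $R$. Nor can it be contained in $\bar S\cup I$, because some member of $F\cap I$ would then be a spouse of $\bar S$, and so be in $R$. Hence $F\setminus J\ne\emptyset$.

By Proposition 4 and Lemma 6, a vertex outside $J$ that is a parent of $\bar S\cup I$ in $\mathcal K$ is a parent of $S$. Likewise, a vertex outside $J$ that is a spouse of $\bar S\cup I$ is a spouse of $S$. So any directed or bi-directed path in $F$ from $F\setminus J$ to $S$ can be redirected into $S$ at the step where it first enters $J$. Thus $(F\setminus J)\cup S$ is a hedge in $\mathcal K-Z$, a contradiction.

Now start from $W=V\setminus Z'$, for which $\Phi_{Z'}(W)$ is given. Call the nonempty intersections of buckets with $V\setminus Z'$ *pieces*. We shrink $W$ by two operations. Each keeps it a detached union of pieces containing $S$.

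(α) Keep the pieces that contain an ancestor of $S$ in $\mathcal K_W$. Their union is ancestral in $\mathcal H_W$ by Proposition 4. By Lemma 14, its $\Phi_{Z'}$ is obtained by summation.

(β) Keep the district $\Gamma$ of $\mathcal K_W$ containing $S$. It is a union of pieces, since each of its members has a spouse in it. Order the pieces $W_1,W_2,\dots$ of $W$ so that the directed edges of $\mathcal K$ point forward. Each $\Phi_{Z'}(W_{\le i})$ is obtained by summation. By Lemma 14, it also equals the product of $\Phi_{Z'}(\Delta\cap W_{\le i})$ over the districts $\Delta$ of $\mathcal K_W$. Telescoping gives
$$\Phi_{Z'}(\Gamma)=\prod_{i:\,W_i\subseteq\Gamma}\frac{\Phi_{Z'}(W_{\le i})}{\Phi_{Z'}(W_{<i})}.$$

These are the operations of Tian and Pearl (2002), performed on buckets as in Jaber et al. (2019). Neither refers to $\mathcal H$ or to the bows.

When neither operation changes $W$, let $F$ be the set of ancestors of $S$ in $\mathcal K_W$. It meets every piece of $W$. Since $W$ is c-connected and the members of a bucket have the same spouses, $F$ is c-connected. As $Z'$ clears $S$, we get $F=S$, and so $W=\bar S\setminus T$.

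By (2) and Lemma 7, all bows into $\bar S$ from outside come from $I$. Since $Z'\cap J=T$, we have $\Phi_{Z'}(W)=\Phi_T(W)$. A final summation gives $h(T)$. ∎

**Proof of Lemma 19** We have $g_S=h(X\cap J)$, again because bows into $\bar S$ from outside come from $I$. Let $R\subseteq T\subseteq X\cap J$. We establish three facts.

First, $\bar S\setminus T$ is detached relative to $T$. A vertex $A\in U_T(\bar S\setminus T)$ is a parent of $S$ and lies outside $\bar S\cup R$. So it is not an $\mathcal H$-spouse of $\bar S$. If there were a bow from $\bar S$ into $A$, then by (2) all of $\bar S$ would be parents of $A$, creating a cycle.

Second, for fixed $T\cap\bar S$, the value $h(T)$ depends on the rest of $T$ only through $T\cap\mathrm{Ext}_{\mathcal H}(S)$. This follows from (2) and the definition of $\Phi_T$.

Third, fix a bucket $\beta\subseteq\bar S$ and the set $T\setminus\beta$. As a function of $T\cap\beta$, $h$ satisfies the hypothesis of Lemma 16, with $\sigma$ the orientation of $\beta$ in $\mathcal H$. To see this, let $A\in T\cap\beta$ be ineffective, so that $A\notin R$, and put $T_0=T\setminus\{A\}$.

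No vertex of $\bar S\setminus(S\cup R)$ is a parent of $\bar S$ in $\mathcal K$. So a directed path in $\bar S\setminus T_0$ stays in one bucket until it first reaches $S$. Hence $A$ is not an ancestor of $S$ within $\bar S\setminus T_0$. Therefore $S$ has the same set $W$ of ancestors within $\bar S\setminus T_0$ as within $\bar S\setminus T$, and $A$ is not a parent of $W$. By the first fact and Lemma 14,
$$h(T_0)=\sum_{W\setminus S}\Phi_{T_0}(W)=\sum_{W\setminus S}\Phi_T(W)=h(T).$$

By the second fact, we can expand $h(X\cap J)$ by Lemma 15 over the set $(X\cap I)\setminus R$. By the third, we can then expand each term by Lemma 16, one bucket at a time. In the bucket $\beta$, the set $L_\tau$ is $(R\cup N_\tau(S))\cap\beta$. This gives (5).

Finally, let $T\in\mathcal F$, say $T\subseteq\mathrm{Ext}_{\mathcal H'}(S)$. Reorienting the buckets of $\bar S$ according to $\tau$ does not change $\mathrm{Ext}_{\mathcal H'}(S)$. So $T\cup N_\tau(S)$ is a demand. If it is met, it lies in an experiment that clears $S$ in $\mathcal K$, and that experiment also contains $R$. By Lemma 18, the corresponding term of (5) is computable. ∎

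## References

E. Bareinboim and J. Pearl. Causal inference by surrogate experiments: z-identifiability. In *UAI*, 2012.

G. Bravo-Hermsdorff, D. S. Watson, J. Yu, J. Zeitler, and R. Silva. Intervention generalization: A view from factor graph models. In *NeurIPS*, 2023.

L. Chen and J. M. Mooij. Complete causal identification from ancestral graphs under selection bias. arXiv:2603.26301, 2026.

*Counterfactual identification under Markov equivalence.* arXiv:2612.36892, 2026.

D. Dor and M. Tarsi. A simple algorithm to construct a consistent extension of a partially oriented graph. Technical Report R-185, UCLA, 1992.

M. C. Golumbic. *Algorithmic Graph Theory and Perfect Graphs*. Academic Press, 1980.

A. Jaber, J. Zhang, and E. Bareinboim. Causal identification under Markov equivalence: Completeness results. In *ICML*, 2019.

A. Jaber, M. Kocaoglu, K. Shanmugam, and E. Bareinboim. Causal discovery from soft interventions with unknown targets: Characterization and learning. In *NeurIPS*, 2020.

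A. Jaber, A. Ribeiro, J. Zhang, and E. Bareinboim. Causal identification under Markov equivalence: Calculus, algorithm, and completeness. In *NeurIPS*, 2022.

Y. Kivva, E. Mokhtarian, J. Etesami, and N. Kiyavash. Revisiting the general identifiability problem. In *UAI*, 2022.

Y. Kivva, A. Novik, and N. Kiyavash. On the incompleteness of do-calculus for universal identifiability. arXiv:2611.08916, 2026.

M. Kocaoglu, A. Jaber, K. Shanmugam, and E. Bareinboim. Characterization and learning of causal graphs with latent variables from soft interventions. In *NeurIPS*, 2019.

S. Lee, J. D. Correa, and E. Bareinboim. General identifiability with arbitrary surrogate experiments. In *UAI*, 2019.

C. Meek. Strong completeness and faithfulness in Bayesian networks. In *UAI*, 1995.

T. Richardson. Markov properties for acyclic directed mixed graphs. *Scandinavian Journal of Statistics* 30:145–157, 2003.

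T. Richardson and P. Spirtes. Ancestral graph Markov models. *Annals of Statistics* 30:962–1030, 2002.

S. Saengkyongam and R. Silva. Learning joint nonlinear effects from single-variable interventions in the presence of hidden confounders. In *UAI*, 2020.

I. Shpitser and J. Pearl. Identification of joint interventional distributions in recursive semi-Markovian causal models. In *AAAI*, 2006.

P. Spirtes, C. Glymour, and R. Scheines. *Causation, Prediction and Search*. Springer, 1993.

J. Tian and J. Pearl. A general identification condition for causal effects. In *AAAI*, 2002.

J. Zhang. *Causal Inference and Reasoning in Causally Insufficient Systems*. PhD thesis, Carnegie Mellon University, 2006.

J. Zhang. Causal reasoning with ancestral graphs. *Journal of Machine Learning Research* 9:1437–1474, 2008a.

J. Zhang. On the completeness of orientation rules for causal discovery in the presence of latent confounders and selection bias. *Artificial Intelligence* 172:1873–1896, 2008b.

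J. Zhang and P. Spirtes. A transformational characterization of Markov equivalence for directed acyclic graphs with latent variables. In *UAI*, 2005.
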